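\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rcov}{r_{\mathrm{cov}}}
\newcommand{\reff}{r_{\mathrm{eff}}}

\begin{document}

\title{On the Gap Between Quantization Goodness and Covering Goodness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear code or a lattice that is good for covering is good for quantization. We study the converse. For binary linear codes it is false at every rate in $[0.865,1)$: there are codes of length $N$ that approach the rate-distortion bound within $O(\log N/N)$, yet whose covering radius exceeds the sphere-covering bound by $\Omega(N)$. For Euclidean lattices we prove a quantitative separation. In every large dimension $N$, some lattice has a normalized second moment within a factor $1+O(1/N)$ of that of a ball, and covering density $e^{\Omega(N/\log N)}$. We also show that the covering efficiency of any quantization-good sequence of lattices is asymptotically at most $\sqrt2$. Whether it must tend to $1$ is left open.
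\end{abstract}

\section{Introduction}
A vector quantizer can be judged by its average distortion or by its largest distortion. The first criterion belongs to rate-distortion theory \cite{Shannon59}, and the second to the theory of coverings \cite{CS,CHLL}. One volume argument bounds both, and linear structure costs nothing asymptotically for either. Indeed, Rogers \cite{Rogers59} proved that covering-good lattices exist, and such lattices are automatically quantization-good \cite{ZF96}, \cite[Cor.~7.3.1]{Zamir}. Random ensembles have the two properties together \cite{ELZ}, and they have them in a strong form. A typical $N$-dimensional lattice has a Normalized Second Moment (NSM) within a factor $1+O(1/N)$ of that of a ball \cite{Ordentlich25}, and its covering density is polynomial in $N$ \cite{ORW}.

For structured quantizers, the analysis usually delivers the average distortion. This is so for polar codes \cite{KU10}, for low-density Construction A lattices \cite{VK}, and for the polar lattices of Liu, Lyu, Ling and Bai \cite{LLLB} and of the sequel \cite{LYLLB}. The work \cite{LLLB} enters the subject through the implication from covering to quantization, measures the rate at which the NSM converges, and argues that almost every choice of frozen bits performs well. Since the frozen bits select a coset of the quantizer, it is natural to ask about \emph{every} coset. Does a linear quantizer that is optimal on average have to be optimal on every input? If not, does a sufficiently fast rate of convergence force it?

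Without linearity the answer is trivially negative, because one can delete the codewords near a single point. In a linear quantizer, however, a hole is repeated next to every codeword, and the two criteria become coupled. Magazinov \cite{Magazinov}, confirming a conjecture of Haviv, Lyubashevsky and Regev \cite{HLR}, showed that the largest squared error of a lattice is at most three times its mean squared error. For binary codes, the classical examples of unusually deep holes are first-order Reed--Muller codes and long BCH codes \cite{CHLL}. Their rates tend to $0$ or $1$, and the excess depth is $o(N)$. A recent comparison of average and worst-case covering radii is given in \cite{RM25}. We know of no earlier separation for binary linear codes of a fixed rate.

We answer both questions in the negative for binary linear codes with target distortion $0<D\le 1/53$, which includes all rates in $[0.865,1)$ (Theorem~\ref{thm:code}). Our codes have the optimal order of redundancy, $\log N/N$ \cite{ZYW}, and still leave a word at distance $(D+c)N$ from the code, where $c>0$ depends only on $D$. For lattices, we show that an NSM as good as that of a random lattice is compatible with covering density $e^{\Omega(N/\log N)}$ (Theorem~\ref{thm:lattice}). In the other direction, we lower Magazinov's constant from $3$ to $2+o(1)$ for quantization-good lattices (Theorem~\ref{thm:upper}), so that their covering density is at most $2^{N/2+o(N)}$. Theorem~\ref{thm:lattice} misses a counterexample to covering goodness by the factor $\log N$ in the exponent. The qualitative question for Euclidean lattices is therefore not settled here. Both constructions are existence proofs, and we claim no efficient encoder.

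Several ingredients are borrowed. The binary construction uses algebraic-geometry (AG) codes in the range where they beat the Gilbert--Varshamov bound \cite{TVZ}, the averaging of their spectra over divisor classes \cite{Vladut87,ABV}, and the supercode argument for covering radii \cite{CHLL}. The new step is to transfer their holes to the binary space as a deficit of \emph{probability}, and then to convert that deficit into distance by passing to a subcode. The lattice construction is a coset code in the sense of \cite{FTC}. It counts orbits of a symmetry group, as is done for packings in \cite{Venkatesh}. A packing argument needs the group to act freely on all nonzero vectors. A hole does not, and so a far larger group can be used.

Sect.~\ref{sec:pre} collects the background. Codes are treated in Sect.~\ref{sec:code} and lattices in Sect.~\ref{sec:lattice}. Sect.~\ref{sec:upper} gives the general bound on the covering radius, and Sect.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

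\emph{Notation:} We write $\wt$ for the Hamming weight, $\|\cdot\|$ for the Euclidean norm and $h(\cdot)$ for differential entropy in nats. The binary entropy in bits is $h_2$, and $h_q(\delta)=(h_2(\delta)+\delta\log_2(q-1))/\log_2q$. Implied constants may depend on $D$ in statements about codes. They are absolute in statements about lattices.

\section{Preliminaries of Linear Quantizers}\label{sec:pre}

\subsection{Linear Codes}
For a linear code $\C\subseteq\F_2^N$, let $R(\C)$ be its rate. Let $\bar r(\C)$ and $\rcov(\C)$ be the mean and the maximum, over $y\in\F_2^N$, of the Hamming distance from $y$ to $\C$. If $R(\C)\to1-h_2(D)$ with $0<D<1/2$, both are at least $(D-o(1))N$.

\begin{deft}
A sequence of codes with $R(\C)\to1-h_2(D)$ is quantization-good if $\bar r(\C)/N\to D$. It is covering-good if $\rcov(\C)/N\to D$.
\end{deft}

Both constructions end with the following standard fact.

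\begin{lem}\label{lem:hash}
Let $T$ be a nonempty subset of a finite $\F_2$-vector space $\mathcal G$, and let $\mathcal K$ be a uniformly random subspace of codimension $r$. The expected fraction of $\mathcal G$ lying outside $T+\mathcal K$ is at most $2^{r+2}/|T|$.
\end{lem}
\begin{IEEEproof}
Choose a linear map $H:\mathcal G\to\F_2^r$ and a vector $s\in\F_2^r$ uniformly and independently. The events $\{Hx=s\}$, $x\in T$, are pairwise independent and have probability $2^{-r}$. Chebyshev's inequality gives $\Prob(s\notin HT)\le2^r/|T|$. Now condition on $H$ being onto, an event of probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$, and take $\mathcal K=\ker H$.
\end{IEEEproof}

\subsection{Algebraic-Geometry Codes}\label{sec:AG}
Throughout, $q=64$. The facts in this subsection can be found in \cite{Stichtenoth} unless another source is given. Consider a smooth, projective, absolutely irreducible curve over $\F_q$ of genus $g$, with $m$ rational points, $B_d$ places of degree $d$, and class number $\mathsf h$. Its zeta function, which counts effective divisors by degree, is
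\begin{equation}\label{eq:zeta}
\zeta(t)=\prod_{d\ge1}(1-t^d)^{-B_d}=\frac{W(t)}{(1-t)(1-qt)}.
\end{equation}
Here $W$ is a polynomial of degree $2g$ whose roots have modulus $q^{-1/2}$, with $W(0)=1$ and $W(1/q)=\mathsf hq^{-g}$. A place of degree $d$ exists whenever $2g+1\le q^{(d-1)/2}(\sqrt q-1)$.

Each of the $\mathsf h$ divisor classes of degree $a$ contains a divisor $A$ whose support avoids the rational points. Evaluating the Riemann--Roch space of $A$ at all rational points gives a code $C(A)\subseteq\F_q^m$. If $2g-1\le a<m$, the evaluation is injective, $C(A)$ has dimension $a-g+1$, and its nonzero words have weight at least $m-a$.

We use the Garcia--Stichtenoth tower \cite{GS96}. Along it, $m\to\infty$ and $m/g\to\sqrt q-1=7$. Each curve covers its predecessor with degree $8$, so $m$ grows by a factor of at most $8$ per step. Tsfasman's inequality \cite{Tsfasman} states that $\sum_d d\beta_d/(q^{d/2}-1)\le1$ whenever $g\to\infty$ and $B_d/g\to\beta_d$ for all $d$. Applied to subsequences of the tower, it gives
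\begin{equation}\label{eq:Bd}
B_d=o(m)\quad\text{for every fixed }d\ge2 .
\end{equation}

\subsection{Lattices and the Flatness Factor}
Let $\Lambda\subset\R^N$ be a full-rank lattice with Voronoi region $\mathcal V(\Lambda)$ of volume $V(\Lambda)$. For $U$ uniform on $\mathcal V(\Lambda)$, the second moment is $\sigma^2(\Lambda)=\E\|U\|^2/N$, and the NSM is $G(\Lambda)=\sigma^2(\Lambda)/V(\Lambda)^{2/N}$. The covering radius $\rcov(\Lambda)$ is the largest norm in $\mathcal V(\Lambda)$, and $\reff(\Lambda)$ is the radius of a ball of volume $V(\Lambda)$. The covering efficiency is $\rho(\Lambda)=\rcov(\Lambda)/\reff(\Lambda)$, and the covering density is $\rho(\Lambda)^N$. If $G_N^*$ is the NSM of a ball, then $2\pi eG_N^*=1+\Theta(\ln N/N)$ and
\begin{equation}\label{eq:ratio}
1\le\frac{G(\Lambda)}{G_N^*}=\frac{(N+2)\sigma^2(\Lambda)}{\reff^2(\Lambda)} .
\end{equation}

\begin{deft}
A sequence of lattices of growing dimension is quantization-good if $G(\Lambda)\to\frac1{2\pi e}$. It is covering-good if $\rho(\Lambda)\to1$.
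\end{deft}

Let $f_\sigma$ be the centered Gaussian density with variance $\sigma^2$ per coordinate. By Poisson summation, the flatness factor \cite{LLBS} has the two expressions
\begin{equation}\label{eq:flat}
\begin{aligned}
\epsilon_\Lambda(\sigma)&=V(\Lambda)\sum_{x\in\Lambda}f_\sigma(x)-1\\
&=\sum_{w\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\sigma^2\|w\|^2},
\end{aligned}
\end{equation}
where $\Lambda^*$ is the dual lattice. It decreases in $\sigma$, and $1+\epsilon_\Lambda(\sigma)$ is multiplicative under orthogonal sums. We write $P_e(\Lambda)$ for the probability that a standard Gaussian vector falls outside $\mathcal V(\Lambda)$.

\section{Binary Linear Quantizers with a Deep Hole}\label{sec:code}

\subsection{The Test Channel Seen Through a Syndrome}
Fix $0<D\le1/53$, and let $Z\in\F_2^N$ have i.i.d.\ Bernoulli$(D)$ entries. This is the noise of the test channel for distortion $D$. For $\ell=63\kappa$, let $\omega_1,\dots,\omega_\ell$ list each nonzero element of $\F_q$ exactly $\kappa$ times, and define $\varphi:\F_2^\ell\to\F_q$ by $\varphi(z)=\sum_jz_j\omega_j$. When $\kappa=1$, this is the syndrome map of a Hamming code.

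\begin{lem}\label{lem:inner}
There are $\kappa\ge1$ and $\delta\in[0.3,0.7]$, depending only on $D$, such that $\varphi(Z_1,\dots,Z_\ell)$ takes each nonzero value with probability $\delta/63$. The numbers $\alpha=0.999-\delta$ and $p=(1-\delta)^2+\delta^2/63$ satisfy
\begin{gather}
\tfrac27<\alpha<1,\qquad \tfrac{64}{63}\,p<\alpha,\label{eq:num1}\\
1-\alpha+\tfrac17\le h_q(\delta)-3\cdot10^{-4}.\label{eq:num2}
\end{gather}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

Take the last curve in the tower with $m\ell\le N$, so that $m=\Theta(N)$. Let $\Phi:\F_2^N\to\F_q^m$ apply $\varphi$ to the first $m$ blocks of length $\ell$ and ignore the remaining coordinates. This map is $\F_2$-linear and onto.

\subsection{A Base Code with a Light Coset}
On average over divisor classes, the spectrum of an AG code is close to that of a random code. We need an error term that is negligible at the typical distance between two noise words.

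\begin{lem}\label{lem:spectrum}
Fix $1<x<8$ and put $y=x(q-1)/(q-x)$. Let $\bar n_w(a)$ be the number of words of weight $w$ in $C(A)$, averaged over the classes of degree $a$. Along the tower, uniformly in $2g-1\le a<m$ and $1\le w\le m$,
\[
\bar n_w(a)\le\frac{\binom mw(q-1)^w}{q^{m-a+g-1}}\left(1+e^{o(m)}x^{-a}y^{m-w}\right).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:spectrum}.
\end{IEEEproof}

The base code is $\C_0=\Phi^{-1}(C(A))$ for a suitable divisor $A$ of degree $\lfloor\alpha m\rfloor$. By \eqref{eq:num2}, the entropy of $\Phi(Z)$ exceeds the redundancy of $C(A)$, which allows the noise to spread evenly over the cosets. On the other hand, a slightly larger AG code still has relative distance above $\delta$. A nonzero coset inside that larger code can be reached only by atypical noise. Put $w_0=\lfloor DN\rfloor-1$.

\begin{prop}\label{prop:base}
There is $c_1>0$ such that, for all large $N$, some linear code $\C_0\subseteq\F_2^N$ with $J$ cosets has the following properties.
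\begin{itemize}
\item[(a)] All but a fraction $e^{-c_1N}$ of the cosets contain at least $\binom N{w_0}/(2J)$ words of weight $w_0$.
\item[(b)] Some coset contains $Z$ with probability at most $e^{-c_1N}/J$.
\item[(c)] $J\le e^{-c_1N}\binom N{w_0}$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:base}.
\end{IEEEproof}

\subsection{Performance of the Quantizer}
Property (c) says that $\C_0$ has more codewords than distortion $D$ requires. Removing the surplus makes the code optimal on average and turns the light coset into a hole.

\begin{ther}\label{thm:code}
For every $0<D\le1/53$ there is $c>0$ such that, for all large $N$, some binary linear code $\C$ of length $N$ satisfies
\begin{gather*}
R(\C)=1-h_2(D)+O(\ln N/N),\\
\bar r(\C)\le DN,\qquad \rcov(\C)\ge(D+c)N .
\end{gather*}
In particular, at every rate in $[0.865,1)$ there is a sequence of binary linear codes that is quantization-good and not covering-good.
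\end{ther}
\begin{IEEEproof}
Choose the integer $r$ with
\[
2^rJ\le N^{-2}\tbinom N{w_0}<2^{r+1}J .
\]
Then $r\ge0$ by (c), and $r\le\dim\C_0$ because $2^rJ\le2^N$. Let $\C$ be a uniformly random subspace of $\C_0$ of codimension $r$. It has $2^rJ=2^{Nh_2(D)+O(\ln N)}$ cosets in $\F_2^N$, which gives the rate.

Apply Lemma~\ref{lem:hash} inside each coset of $\C_0$ that meets the bound in (a), taking for $T$ its words of weight $w_0$, translated into $\C_0$. The expected fraction of that coset at distance more than $w_0$ from $\C$ is at most $8/N^2$. Hence, for some $\C$, at most a fraction $9/N^2$ of $\F_2^N$ is that far from $\C$. For this code, $\bar r(\C)\le w_0+9/N\le DN$.

The coset in (b) splits into $2^r$ cosets of $\C$. One of them has probability at most $e^{-c_1N}2^{-Nh_2(D)+O(\ln N)}$. A single word of weight $w$ has probability
\[
2^{-Nh_2(D)}\left(\tfrac D{1-D}\right)^{w-DN}.
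\]
Thus every word in that coset has a weight $w$ satisfying $(w-DN)\ln\frac{1-D}D\ge c_1N-O(\ln N)$. This bounds $\rcov(\C)$ from below. The last assertion follows from $1-h_2(1/53)<0.865$.
\end{IEEEproof}

\begin{rem}
No binary code beyond the Gilbert--Varshamov bound is produced. The code $\C_0$ contains $\ker\Phi$, which has words of weight at most $3$. Such words ruin the minimum distance, but they all lie in the zero coset. This is why the advantage of AG codes survives the passage to the binary alphabet for holes.
\end{rem}

\section{Lattice Quantizers with a Large Covering Density}\label{sec:lattice}

\subsection{The Partition $\Lambda_0/2\Lambda_0$}
The test channel now has Gaussian noise of unit variance. We need a partition $L/2L$ whose top lattice is flat and whose bottom lattice is decodable at this noise level. For a random $k$-dimensional lattice, flatness requires $V(L)^{2/k}<2\pi$, and decodability requires $4V(L)^{2/k}>2\pi e$. These conditions are compatible because $e<4$. Put $\sigma_0^2=16/17$.

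\begin{lem}\label{lem:block}
There is $c_0>0$ such that, for all large $k$, some lattice $L\subset\R^k$ with $V(L)=5^{k/2}$ satisfies $\epsilon_L(\sigma_0)\le e^{-c_0k}$ and $P_e(2L)\le e^{-c_0k}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:block}.
\end{IEEEproof}

Let $k=\lceil(5/c_0)\ln N\rceil$. For large $N$, write $N=k_1+\dots+k_m$ with each $k_b\in\{k,k+1\}$, so that $m=\Theta(N/\ln N)$. Let $\Lambda_0=L_1\oplus\dots\oplus L_m$, where $L_b\subset\R^{k_b}$ is given by Lemma~\ref{lem:block}. Then $V(\Lambda_0)=5^{N/2}$ and
\begin{equation}\label{eq:top}
\epsilon_{\Lambda_0}(\sigma_0)\le N^{-4},\qquad P_e(2\Lambda_0)\le N^{-4}.
\end{equation}
Put $M=(2\pi e/5)^{N/2}$, and choose the integer $r$ with
\begin{equation}\label{eq:r}
2^r\le M/\sqrt N<2^{r+1}.
\end{equation}
Since $1<2\pi e/5<4$, we have $0\le r\le N$. Call $\Lambda$ \emph{admissible} if $2\Lambda_0\subseteq\Lambda\subseteq\Lambda_0$ and $|\Lambda_0/\Lambda|=2^r$. Such lattices correspond to binary linear codes of length $N$ and redundancy $r$. Their volume is $\Theta((2\pi e)^{N/2}/\sqrt N)$, so Stirling's formula gives
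\begin{equation}\label{eq:reff}
\reff^2(\Lambda)=N+O(1).
\end{equation}

\subsection{Covering Radius and Second Moment}
Seen from a point of $\Lambda_0$, the points of an admissible lattice come in large groups at exactly equal distance. This wastes nearly one bit per block, whichever code is used.

\begin{lem}\label{lem:hole}
Every admissible $\Lambda$ satisfies
\[
\rcov^2(\Lambda)\ge N+(2\ln2-o(1))\,m .
\]
\end{lem}
\begin{IEEEproof}
Let $\{\pm1\}^m$ act on $\Lambda_0$ by changing the signs of the blocks. A sign change moves a vector by an element of $2\Lambda_0\subseteq\Lambda$, so each coset of $\Lambda$ in $\Lambda_0$ is a union of orbits. Each of these $2^r$ cosets contains a vector of norm at most $\rcov(\Lambda)$. Therefore
\[
2^re^{-\rcov^2(\Lambda)/2}\le\sum_{\text{orbits}}e^{-\|x\|^2/2}=\prod_{b=1}^m\frac{1+\vartheta_b}2 ,
\]
where $\vartheta_b=\sum_{x\in L_b}e^{-\|x\|^2/2}$. By \eqref{eq:flat},
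\[
\vartheta_b=(2\pi/5)^{k_b/2}(1+\epsilon_{L_b}(1)).
\]
Since $2\pi>5$ and $\epsilon_{L_b}(1)\le N^{-5}$, the product equals $(2\pi/5)^{N/2}2^{-(1-o(1))m}$. Now \eqref{eq:r} gives
\[
e^{\rcov^2(\Lambda)/2}\ge e^{N/2}\,2^{(1-o(1))m}/(2\sqrt N),
\]
and $\ln N=o(m)$.
\end{IEEEproof}

A typical source vector is not a center of these symmetries and suffers no such loss.

\begin{lem}\label{lem:moment}
Some admissible $\Lambda$ has $N\sigma^2(\Lambda)\le N+O(1)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

\begin{ther}\label{thm:lattice}
There are absolute constants $c,C>0$ such that, for all large $N$, some lattice $\Lambda\subset\R^N$ satisfies
\[
G(\Lambda)\le\Big(1+\frac CN\Big)G_N^*
\quad\text{and}\quad
\rho(\Lambda)^N\ge e^{cN/\ln N}.
\]
\end{ther}
\begin{IEEEproof}
Take $\Lambda$ from Lemma~\ref{lem:moment}. The first bound follows from \eqref{eq:ratio} and \eqref{eq:reff}. Lemma~\ref{lem:hole} and \eqref{eq:reff} give $N\ln\rho(\Lambda)\ge(\ln2-o(1))m$, which is the second.
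\end{IEEEproof}

\begin{rem}
For these lattices, the quantization gap $\varepsilon=\ln(2\pi eG(\Lambda))$ is $\Theta(\ln N/N)$, while $\rho(\Lambda)-1=\Omega(1/\ln(1/\varepsilon))$. Hence no inequality of the form $\rho(\Lambda)-1\le C\varepsilon^\beta$, with constants $C,\beta>0$, holds for all lattices. In particular, a polynomial rate of quantization goodness, such as the one in \cite{LLLB}, does not by itself give a polynomial rate of covering goodness.
\end{rem}

\section{The Covering Radius of Quantization-Good Lattices}\label{sec:upper}
Magazinov's inequality $\rcov^2(\Lambda)\le3N\sigma^2(\Lambda)$ is an equality for $\mathbb Z^N$. A smaller constant holds when the NSM is close to $\frac1{2\pi e}$. Modulo $\Lambda$, any point is the difference of two quantization errors. For a good quantizer, a small amount of added noise makes these errors almost uncorrelated.

\begin{ther}\label{thm:upper}
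Let $\Lambda\subset\R^N$ be any full-rank lattice, and put $\varepsilon=\ln(2\pi eG(\Lambda))$. Then
\[
\rcov^2(\Lambda)\le\big(2+4\sqrt{2\varepsilon}\big)\,N\sigma^2(\Lambda).
\]
Consequently, every quantization-good sequence of lattices satisfies $\limsup\rho(\Lambda)\le\sqrt2$.
\end{ther}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{rem}
Consider all $N$-dimensional lattices with $G(\Lambda)\le(1+C/N)G_N^*$, where $C$ is the constant of Theorem~\ref{thm:lattice}. By Theorems~\ref{thm:lattice} and~\ref{thm:upper}, the supremum of their covering densities lies between $e^{cN/\ln N}$ and $2^{N/2+O(\sqrt{N\ln N})}$.
\end{rem}

\section{Conclusion}\label{sec:concl}
Linearity does not make an optimal average-case quantizer optimal in the worst case. Binary linear codes of rate in $[0.865,1)$ can have optimal average distortion and a hole of linear excess depth. Lattices can match random lattices in NSM and have almost exponential covering density. Two cases remain open: binary codes of lower rate, and the largest limiting covering efficiency of quantization-good lattices, which we have placed in $[1,\sqrt2]$.

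\appendices

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Put $\lambda=(1-2D)^{32}$, so that $1>\lambda\ge(51/53)^{32}>0.29$. Let $\kappa$ be the least positive integer with $\lambda^\kappa\le0.69$. If $\kappa>1$, then $\lambda^\kappa>0.69^2$. In either case $\lambda^\kappa\in[0.29,0.69]$.

A nontrivial additive character of $\F_q$ equals $-1$ on exactly $32$ elements. Its expectation at $\varphi(Z_1,\dots,Z_\ell)$ is therefore $\lambda^\kappa$. Fourier inversion gives the stated distribution, with $\delta=\frac{63}{64}(1-\lambda^\kappa)\in[0.3,0.7]$.

We have $0.299\le\alpha\le0.699$. Also,
\[
\tfrac{64}{63}\,p\le0.712(1-\delta)+0.008<\alpha ,
\]
which proves \eqref{eq:num1}. The function $h_q(\delta)-\delta$ is concave. It equals $0.1457\ldots$ at $\delta=0.3$ and $0.1442\ldots$ at $\delta=0.7$. Both values exceed $1/7+0.0013=0.14415\ldots$, which proves \eqref{eq:num2}.\hfill$\blacksquare$

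\section{Proof of Lemma~\ref{lem:spectrum}}\label{app:spectrum}
Up to scalars, the nonzero words of $C(A)$ correspond to the effective divisors in the class of $A$. The zero coordinates of a word are the rational points in the support of its divisor. By \eqref{eq:zeta}, the effective divisors whose support contains a given set of $m-w$ rational points, and no other rational point, have generating function $\zeta(t)(1-t)^wt^{m-w}$. Summing over the classes gives
\begin{equation}\label{eq:nw}
\bar n_w(a)=\frac{q-1}{\mathsf h}\binom mw\,[t^a]\frac{F(t)}{1-qt},
\end{equation}
where $[t^a]$ extracts a coefficient and
\[
F(t)=W(t)(1-t)^{w-1}t^{m-w}=\sum_iF_it^i
\]
is a polynomial. The coefficient in \eqref{eq:nw} equals
\[
q^aF(1/q)-\sum_{i>a}F_iq^{a-i}.
\]
Since $W(1/q)=\mathsf hq^{-g}$, the first term contributes exactly $\binom mw(q-1)^wq^{a-g+1-m}$ to \eqref{eq:nw}. By Cauchy's estimate on the circle $|t|=x/q$, the ratio of the second term to the first is at most
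\begin{equation}\label{eq:rem}
\frac{x^{-a}}{x-1}\cdot\frac{\max_{|t|=x/q}|F(t)|}{F(1/q)}
\end{equation}
in absolute value.

Put $\Psi(t)=W(t)(1-t)^m$ and $N_j=\sum_{d\mid j}dB_d$. For $|t|<1/8$,
\[
\frac1m\ln\Psi(t)=\sum_{j\ge1}\frac{N_j-q^j-1-m}{m}\cdot\frac{t^j}j .
\]
Each coefficient tends to zero by \eqref{eq:Bd}. Moreover, $|N_j-q^j-1|\le2g\,8^j$ and $g=O(m)$. As $x/q<1/8$, dominated convergence shows that $\ln|\Psi(t)|=o(m)$ uniformly on $|t|\le x/q$. Finally,
\[
F(t)=\frac{\Psi(t)}{1-t}\Big(\frac t{1-t}\Big)^{m-w}.
\]
The quantity $|t/(1-t)|$ is at most $x/(q-x)$ on the circle, and it equals $1/(q-1)$ at $t=1/q$. Hence \eqref{eq:rem} is at most $e^{o(m)}x^{-a}y^{m-w}$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}
Let $a=\lfloor\alpha m\rfloor$ and $d=\lceil\sqrt m\rceil$. For large $N$, there is a place $Q$ of degree $d$, and \eqref{eq:num1} gives $2g-1\le a<a+d<m$. Let $A$ represent a uniformly random class of degree $a$, and put
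\[
C=C(A),\qquad C^+=C(A+Q).
\]
Then $C\subsetneq C^+$, and the class of $A+Q$ is uniform among the classes of degree $a+d$. Both $C$ and $\C_0=\Phi^{-1}(C)$ have $J=q^{m-a+g-1}$ cosets, and $\Phi$ matches these cosets bijectively. By \eqref{eq:num2},
\begin{equation}\label{eq:J}
J\le q^{(h_q(\delta)-3\cdot10^{-4}+o(1))m}.
\end{equation}
The entropy of $\Phi(Z)$ is at most that of $Z$, so $q^{h_q(\delta)m}\le2^{Nh_2(D)}$. This proves (c).

We fix $x\in(1,8)$, with $y$ as in Lemma~\ref{lem:spectrum}, so close to $1$ that
\begin{equation}\label{eq:x}
x^{-\alpha}\big(1+p(y-1)\big)<1,\qquad \ln(y/x)<10^{-6}.
\end{equation}
This is possible by \eqref{eq:num1}, because $y=1$ and $dy/dx=64/63$ at $x=1$. Note that $y>x$.

\emph{Most cosets.} Let $P$ be the law of $\Phi(Z)$. Let $P'$ be the law of $\Phi(Z')$, where $Z'$ is uniform among the words of weight $w_0$. Since $\Prob(\wt(Z)=w_0)\ge1/N$ for large $N$, we have $P'\le NP$. Let $\tilde P$ be the restriction of $P'$ to the words $s$ with
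\[
P(s)\le q^{-(h_q(\delta)-10^{-4})m}.
\]
The variable $-\log_qP(\Phi(Z))$ is a sum of $m$ bounded i.i.d.\ terms of mean $h_q(\delta)$. By Hoeffding's inequality, the total mass $\mu$ of $\tilde P$ is $1-e^{-\Omega(N)}$.

Permuting the symbols of $\F_q^m$, or multiplying one symbol by a nonzero scalar, is induced by a permutation of the binary coordinates. These operations therefore preserve $P$, $P'$ and $\tilde P$. It follows that
\[
K(v)=\sum_s\tilde P(s)\tilde P(s-v)
\]
depends only on $\wt(v)$. We have $\sum_vK(v)=\mu^2$, and \eqref{eq:J} gives
\[
JK(0)\le J\max_s\tilde P(s)=e^{-\Omega(N)}.
\]
Two independent words with law $P$ agree in each coordinate with probability $p$, independently across coordinates. Hence
\[
\sum_vK(v)\,y^{m-\wt(v)}\le N^2\big(1+p(y-1)\big)^m .
\]
Summing over the cosets $S$ of $C$, define
\[
\Delta=J\sum_S\Big(\tilde P(S)-\frac\mu J\Big)^2=J\sum_{v\in C}K(v)-\mu^2 .
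\]
Lemma~\ref{lem:spectrum} and \eqref{eq:x} now give
\begin{equation}\label{eq:chi}
\begin{aligned}
\E_A\Delta&\le JK(0)+e^{o(m)}N^2x^{-a}\big(1+p(y-1)\big)^m\\
&=e^{-\Omega(N)}.
\end{aligned}
\end{equation}

\emph{The light coset.} Every nonzero word of $C^+$ has weight $w\ge m-a-d$. For such $w$, we have $x^{-(a+d)}y^{m-w}\le(y/x)^m$. Applying Lemma~\ref{lem:spectrum} in degree $a+d$ yields
\[
\begin{aligned}
\E_A\big[J\,P(C^+\setminus\{0\})\big]\le{}& q^d\big(1+e^{o(m)}(y/x)^m\big)\\
&\cdot\Prob\big(\wt(\Phi(Z))\ge m-a-d\big).
\end{aligned}
\]
Here $m-a-d\ge(\delta+10^{-3}-o(1))m$. By Hoeffding's inequality, the last probability is at most $e^{-(2\cdot10^{-6}-o(1))m}$. Since $q^d=e^{o(m)}$, the second condition in \eqref{eq:x} gives
\begin{equation}\label{eq:light}
\E_A\big[J\,P(C^+\setminus\{0\})\big]=e^{-\Omega(N)}.
\end{equation}

\emph{Choice of $A$.} By Markov's inequality, there is a class for which the nonnegative quantities in \eqref{eq:chi} and \eqref{eq:light} are both at most three times their means. Fix it. The preimage under $\Phi$ of any nonzero coset of $C$ in $C^+$ satisfies (b). For large $N$ we have $\mu\ge3/4$, so each coset with $P'(S)<1/(2J)$ contributes at least $1/(16J)$ to $\Delta$. The fraction of such cosets is at most $16\Delta$, which proves (a).\hfill$\blacksquare$

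\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
Siegel's theorem \cite{Siegel} states that a Haar-random lattice $L\subset\R^k$, $k\ge2$, of volume $V$ satisfies
\[
\E\sum_{x\in L\setminus\{0\}}F(x)=\frac1V\int F
\]
for every integrable $F\ge0$. Take $V=5^{k/2}$. The first form of \eqref{eq:flat} gives $\E\,\epsilon_L(\sigma_0)=(5/(2\pi\sigma_0^2))^{k/2}$, and $2\pi\sigma_0^2>5.9$.

If a standard Gaussian vector $X$ lies outside $\mathcal V(2L)$, then either $\|X\|^2>1.1k$, or a nonzero point of $2L$ lies within $\sqrt{1.1k}$ of $X$. A ball of that radius has volume at most $(2.2\pi e)^{k/2}$. Hence
\[
\E\,P_e(2L)\le\Prob(\|X\|^2>1.1k)+(2.2\pi e/20)^{k/2},
\]
and $2.2\pi e<18.8$. Both means are exponentially small in $k$. Markov's inequality completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
We count the points of $y+\Lambda_0$ in a thin shell, keep a subset whose elements are distinct modulo $2\Lambda_0$, and apply Lemma~\ref{lem:hash}.

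\emph{Thin shells.} For $y\in\R^N$, give each $z\in y+\Lambda_0$ the mass $V(\Lambda_0)f_1(z)$. Let $\nu_y$ be the image of this measure under $z\mapsto\|z\|^2/2$. Let $\nu$ be the Gamma law of shape $N/2$ and unit scale, whose characteristic function is $(1-i\tau)^{-N/2}$. By Poisson summation,
\[
\int e^{i\tau u}d\nu_y(u)=(1-i\tau)^{-\frac N2}\sum_{w\in\Lambda_0^*}e^{-\frac{2\pi^2\|w\|^2}{1-i\tau}+2\pi i\langle w,y\rangle}.
\]
For $|\tau|\le1/4$, the real part of $1/(1-i\tau)$ is at least $\sigma_0^2$. By \eqref{eq:flat} and \eqref{eq:top}, the Fourier transforms of $\nu_y$ and $\nu$ differ by at most $N^{-4}$ on this range.

Let $\psi(u)=(1-u^2)(\sin u/u)^4$. This function is integrable, it is at most the indicator of $[-1,1]$, and its Fourier transform is bounded and supported in $[-4,4]$. Its integral is $2\pi/3-\pi/2=\pi/6$. For $0\le t\le3\ln N$, put $u_t=N/2+t$ and $I_t=[u_t-16,u_t+16]$. Then
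\[
\nu_y(I_t)\ge\int\psi\Big(\frac{u-u_t}{16}\Big)d\nu(u)-O(N^{-4}).
\]
By Stirling's formula, $\sqrt{\pi N}$ times the density of $\nu$ is at most $1+o(1)$ everywhere, and it tends to $1$ uniformly on $|u-N/2|\le N^{1/4}$. The last integral is therefore $(16\pi/6+o(1))/\sqrt{\pi N}$, uniformly in $t$. For large $N$ we obtain
\begin{equation}\label{eq:shell}
\nu_y(I_t)\ge4/\sqrt N\quad\text{for all $y$ and all such $t$.}
\end{equation}
Taking $t=0$ shows that $\rcov^2(\Lambda_0)\le N+32$. Hence $\rcov^2(\Lambda)\le4N+128$ for every admissible $\Lambda$.

\emph{Distinct classes.} Let $b(y)$ be the total mass of the points of $y+\Lambda_0$ outside the interior of $\mathcal V(2\Lambda_0)$. For $y$ uniform on $\mathcal V(\Lambda_0)$, we have $\E\,b(y)=P_e(2\Lambda_0)\le N^{-4}$. Call $y$ regular if $b(y)\le1/\sqrt N$. This fails with probability at most $N^{-3}$.

Let $T_{y,t}$ consist of the points $z\in y+\Lambda_0$ in the interior of $\mathcal V(2\Lambda_0)$ with $\|z\|^2/2\in I_t$. These points are distinct modulo $2\Lambda_0$, and each has mass at most $e^{16-t}/M$. For regular $y$, their total mass is at least $3/\sqrt N$ by \eqref{eq:shell}. Using \eqref{eq:r}, we get
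\[
|T_{y,t}|\ge e^{t-16}\,2^r .
\]

\emph{The random code.} Let $\Lambda/2\Lambda_0$ be a uniformly random subspace of codimension $r$ in $\mathcal G=\Lambda_0/2\Lambda_0$. Let $Y=y+x$, where $y\in\mathcal V(\Lambda_0)$ and $x\in\mathcal G$ are uniform and independent. Then $Y$ is uniform modulo $2\Lambda_0$, and hence modulo $\Lambda$. If $x\in(T_{y,t}-y)+\Lambda$, then $\mathrm{dist}(Y,\Lambda)^2\le N+32+2t$. By Lemma~\ref{lem:hash},
\[
\Prob\big(\mathrm{dist}(Y,\Lambda)^2>N+32+2t\big)\le4e^{16-t}+N^{-3}
\]
for $0\le t\le3\ln N$. Integrate this tail bound, and use $\mathrm{dist}(Y,\Lambda)^2\le4N+128$ beyond its range. The result is $\E_\Lambda[N\sigma^2(\Lambda)]\le N+O(1)$, so some admissible $\Lambda$ meets the bound.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Scale $\Lambda$ so that $\sigma^2(\Lambda)=1$, and note that $\varepsilon>0$. Let $U$ be uniform on $\mathcal V(\Lambda)$, so that $h(U)=\frac N2(\ln(2\pi e)-\varepsilon)$. Let $T=U+\sqrt\tau X$, where $\tau>0$ and $X$ is an independent standard Gaussian vector. Denote the density of $T$ by $f$, its score by $\mathbf s=\nabla f/f$, and its Fisher information by $\mathsf J=\E\|\mathbf s(T)\|^2$.

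By de Bruijn's identity, $dh(T)/d\tau=\mathsf J/2$, and $\mathsf J$ is nonincreasing in $\tau$ \cite{DCT}. Since the Gaussian law maximizes entropy at a given second moment,
\[
\frac\tau2\,\mathsf J\le h(T)-h(U)\le\frac N2\big(\ln(1+\tau)+\varepsilon\big).
\]
Thus $\mathsf J\le N(1+\varepsilon/\tau)$. Integration by parts gives $\E\langle T,\mathbf s(T)\rangle=-N$, and so
\begin{equation}\label{eq:score}
\E\|T+\mathbf s(T)\|^2\le N(\tau+\varepsilon/\tau).
\end{equation}

The variable $Y=T\bmod\Lambda$ is uniform, that is, $\sum_{\lambda\in\Lambda}f(y+\lambda)$ is constant in $y$. The Gaussian decay of $f$ and $\nabla f$ permits termwise differentiation, which gives $\E[\mathbf s(T)\mid Y]=0$. Put $\mathbf m(y)=\E[T\mid Y=y]$. Then $\mathbf m(Y)=\E[T+\mathbf s(T)\mid Y]$. By Jensen's inequality and \eqref{eq:score},
\[
\E\|\mathbf m(Y)\|^2\le N(\tau+\varepsilon/\tau).
\]

Fix any $x_0\in\R^N$. Draw $Y$ uniformly from $\R^N/\Lambda$. Given $Y$, draw $T_1$ and $T_2$ independently from the conditional laws of $T$ given $T\equiv Y$ and $T\equiv Y+x_0$, respectively. Each $T_i$ has the law of $T$, and $T_2-T_1\in x_0+\Lambda$. By the Cauchy--Schwarz inequality,
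\[
\begin{aligned}
\mathrm{dist}(x_0,\Lambda)^2&\le\E\|T_2-T_1\|^2\\
&=2N(1+\tau)-2\E\langle\mathbf m(Y),\mathbf m(Y+x_0)\rangle\\
&\le2N(1+2\tau+\varepsilon/\tau).
\end{aligned}
\]
The choice $\tau=\sqrt{\varepsilon/2}$ proves the inequality. For a quantization-good sequence, $\varepsilon\to0$, and $N\sigma^2(\Lambda)/\reff^2(\Lambda)\to1$ by \eqref{eq:ratio}. This proves the last assertion.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Shannon59} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part~4, pp. 142--163, 1959.

\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.

\bibitem{CHLL} G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, \emph{Covering Codes}. North-Holland, 1997.

\bibitem{Rogers59} C.~A. Rogers, ``Lattice coverings of space,'' \emph{Mathematika}, vol.~6, pp. 33--39, 1959.

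\bibitem{ZF96} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~4, pp. 1152--1159, 1996.

\bibitem{Zamir} R.~Zamir, \emph{Lattice Coding for Signals and Networks}. Cambridge Univ. Press, 2014.

\bibitem{ELZ} U.~Erez, S.~Litsyn, and R.~Zamir, ``Lattices which are good for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~10, pp. 3401--3416, 2005.

\bibitem{Ordentlich25} O.~Ordentlich, ``The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding,'' arXiv:2506.19791, 2025.

\bibitem{ORW} O.~Ordentlich, O.~Regev, and B.~Weiss, ``New bounds on the density of lattice coverings,'' \emph{J. Amer. Math. Soc.}, vol.~35, pp. 295--308, 2022.

\bibitem{KU10} S.~B. Korada and R.~L. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp. 1751--1768, 2010.

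\bibitem{VK} S.~Vatedka and N.~Kashyap, ``Some `goodness' properties of LDA lattices,'' arXiv:1410.7619, 2014.

\bibitem{LLLB} L.~Liu, S.~Lyu, C.~Ling, and B.~Bai, ``On the quantization goodness of polar lattices,'' arXiv:2405.04051, 2024.

\bibitem{LYLLB} L.~Liu, R.~Yuan, S.~Lyu, C.~Ling, and B.~Bai, ``Construction of simultaneously good polar codes and polar lattices,'' arXiv:2501.11931, 2025.

\bibitem{Magazinov} A.~Magazinov, ``A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell,'' \emph{Adv. Geom.}, vol.~20, pp. 117--120, 2020.

\bibitem{HLR} I.~Haviv, V.~Lyubashevsky, and O.~Regev, ``A note on the distribution of the distance from a lattice,'' \emph{Discrete Comput. Geom.}, vol.~41, pp. 162--176, 2009.

\bibitem{RM25} S.~Riasat and H.~Mahdavifar, ``Covering in Hamming and Grassmann spaces: New bounds and Reed--Solomon-based constructions,'' arXiv:2512.22911, 2025.

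\bibitem{ZYW} Z.~Zhang, E.-H. Yang, and V.~K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp. 71--91, 1997.

\bibitem{TVZ} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, pp. 21--28, 1982.

\bibitem{Vladut87} S.~G. Vl\u{a}du\c{t}, ``An exhaustion bound for algebraic-geometric `modular' codes,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~1, 1987.

\bibitem{ABV} A.~Ashikhmin, A.~Barg, and S.~Vl\u{a}du\c{t}, ``Linear codes with exponentially many light vectors,'' \emph{J. Combin. Theory Ser.~A}, vol.~96, pp. 396--399, 2001.

\bibitem{FTC} G.~D. Forney, M.~D. Trott, and S.-Y. Chung, ``Sphere-bound-achieving coset codes and multilevel coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~3, pp. 820--850, 2000.

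\bibitem{Venkatesh} A.~Venkatesh, ``A note on sphere packings in high dimension,'' \emph{Int. Math. Res. Not.}, no.~7, pp. 1628--1642, 2013.

\bibitem{Stichtenoth} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed. Springer, 2009.

\bibitem{GS96} A.~Garcia and H.~Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, pp. 248--273, 1996.

\bibitem{Tsfasman} M.~A. Tsfasman, ``Some remarks on the asymptotic number of points,'' in \emph{Coding Theory and Algebraic Geometry}, Lecture Notes in Math., vol.~1518. Springer, 1992, pp. 178--192.

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp. 6399--6416, 2014.

\bibitem{Siegel} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, pp. 340--347, 1945.

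\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp. 1501--1518, 1991.

\end{thebibliography}

\end{document}
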